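\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Steepest ascent can be exponential on a chain of parity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cohen, Cooper, Kaznatcheev and Wallace that steepest ascent can need exponentially many flips to reach a local optimum when the variables are Boolean and the constraint graph has pathwidth and treewidth~7.
For each $n\ge 2$, our fitness function is a weighted sum of $3n$ parity constraints of arity at most three on $3n$ variables. It has pathwidth two, and steepest ascent from the all-zero state takes exactly $3(2^n-1)$ steps.
Pathwidth two was already known to suffice. Our contribution is a simpler example and proof, which treat violated constraints as moving tokens and obtain all the weights from one recurrence.
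\end{abstract}

\section{Introduction}

How long can a greedy climb last when the function being climbed has a very simple structure?
We consider a function of $N$ Boolean variables, to be maximised. A \emph{state} assigns a value to each variable, and a \emph{flip} changes one of these values. The \emph{gain} of a flip is the resulting change in the function. \emph{Steepest ascent} repeatedly makes a flip of largest gain, and stops at a \emph{local optimum}: a state in which no flip has positive gain.

The question arises both in optimisation and in biology, where adaptation has been pictured since Wright~\cite{Wright} as a climb on a fitness landscape. An exponentially long climb describes a population that, for practical purposes, never reaches a peak~\cite{K19}. In keeping with this picture we call the objective a \emph{fitness function}.

\subsection{Soft constraints and parity}

In a valued constraint satisfaction problem, the fitness function is given as a sum of \emph{soft constraints}. Each of these is a function of a set of variables, called its \emph{scope}, whose size is its \emph{arity}. Two variables are adjacent in the \emph{constraint graph} if some scope contains both.

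Our example uses only \emph{parity constraints}. Such a constraint prescribes the sum modulo~2 of the variables in its scope. It contributes $0$ when it is satisfied and $-w$ when it is violated, where $w>0$ is its \emph{weight}.

\subsection{Pathwidth, treewidth and local search}

A \emph{path decomposition} of a graph is a sequence of sets of vertices, called \emph{bags}, such that every vertex and every edge lies in some bag, and the bags containing any given vertex are consecutive. The \emph{pathwidth} is the least $p$ for which bags of size at most $p+1$ suffice. \emph{Treewidth} is defined similarly, with the bags arranged in a tree. It is at most the pathwidth, and it is at least $p$ if the graph has a clique on $p+1$ vertices.

On constraint graphs of bounded treewidth, dynamic programming finds a global optimum in polynomial time. Nevertheless, Cohen, Cooper, Kaznatcheev and Wallace~\cite{CCKW} proved that steepest ascent can take exponentially many steps on Boolean instances of pathwidth and treewidth~7.

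\subsection{Summary}

We reprove this theorem with an example of pathwidth two, which is easily padded to any larger width (Theorem~\ref{thm:main}). The idea is to put a token on each violated constraint. Each step of steepest ascent then moves the lowest token along the chain, and a token splits in two at every third position. The whole proof is in Section~\ref{sec:main} and uses no earlier result about local search. First we describe the earlier proofs and what we take from them.

\section{Earlier constructions of long ascents}
\label{sec:earlier}

\subsection{Simulations and chains of gadgets}

The proof in~\cite{CCKW} simulates a binary counter, using ten symbols, fourteen prioritised transition rules and a table of constraint values. Four lemmas then check by cases that steepest ascent obeys the rules. Kaznatcheev and van Marle~\cite{KvM} developed this into a general simulation method and reached pathwidth four.

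Other proofs analyse a chain of gadgets directly. An early example is due to Haken and Luby~\cite{HL}. It has seven variables per gadget and was later observed to have pathwidth three~\cite{KVA24}. The work closest to ours is that of Kaznatcheev and Vazquez Alferez~\cite{KVA25}, who obtain $7(2^n-1)$ steps on $6n$ variables with pathwidth two, arity two and maximum degree three. A similar instance was found in parallel by van Marle~\cite{vM}. The gadget in~\cite{KVA25} has thirteen weights. Its analysis tabulates the gains of the six variables and follows two seven-step runs through a simultaneous induction. Width two cannot be improved: on Boolean instances whose constraint graph is a tree, every sequence of improving flips has length $O(N^2)$~\cite{KCJ}.

Long steepest ascents also follow from chains on which \emph{every} improving sequence from a given state to a local optimum is long. Michel and Scott~\cite{MS} and Kaznatcheev and Volgering~\cite{KV} give such chains with eight variables per gadget, and Heimann, Hoang and Hougardy~\cite{HHHb} give one with six. These gadgets also have individually chosen weights, against which the intended flips and their competitors must be checked.

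\subsection{What we keep and what we change}

We keep the mechanism of~\cite{KVA25}: a change reaches the next gadget along two routes, and one route is held up by a step of small gain until the rest of the chain has finished. Gains that fall linearly with the index are used to set such priorities in both~\cite{KvM} and~\cite{KVA25}. The language of tokens and firing comes from Petri nets, and describing a word by its violated parity checks is the familiar syndrome of coding theory.

Our change is to build this mechanism entirely from parity constraints. A flip then toggles a fixed set of constraints, whatever the state and whichever way the variable moves. There is therefore no need to follow the values of the variables, or to treat switching a gadget on and switching it off separately. One calculation covers every flip of every variable.

\section{Exponential steepest ascent with pathwidth two}
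\label{sec:main}

We build the example in three stages: a long game with tokens, an encoding of its moves as flips, and weights that make steepest ascent play the game. Throughout, $n\ge 2$ and $N=3n$.

\subsection{Stage 1: Doubling tokens}

There are $N$ \emph{positions}, numbered $1,\dots,N$, each either empty or occupied by one token. The set of \emph{children} of position $i$ is
\[
K(i)=\begin{cases}
\{i-1\}\setminus\{0\} & \text{if } 3\nmid i,\\
\{i-1,\;i-3\}\setminus\{0\} & \text{if } 3\mid i.
\end{cases}
\]
To \emph{fire} an occupied position whose children are empty is to remove its token and put a new token on each child. The \emph{game} starts with a single token, on position $N$, and repeatedly fires the lowest occupied position until no tokens remain. Thus, for $k\ge2$, a token on $3k$ reaches $3k-3$ twice: first directly, and later by way of $3k-1$ and $3k-2$.

\begin{lem}\label{lem:length}
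The game ends after exactly $3(2^n-1)$ firings.
\end{lem}

\begin{proof}
Let $T_i$ be the number of firings needed to clear positions $1,\dots,i$ when the lowest token is on $i$, and let $T_0=0$. Higher tokens do not move in the meantime, so
\[
T_{3k}=1+T_{3k-3}+T_{3k-1}\qquad\text{and}\qquad T_{3k-1}=2+T_{3k-3}.
\]
Hence $T_{3k}=2T_{3k-3}+3$, which gives $T_N=3(2^n-1)$.
\end{proof}

\begin{lem}\label{lem:apart}
Throughout the game, the children of every occupied position are empty.
\end{lem}

\begin{proof}
This is clear for the lowest token. A token that is lowest when placed is fired at the next move, so any other token is the higher of the two placed by some firing of a position $3k$. It is therefore on $3k-1$, and that firing left its only child $3k-2$ empty. Since tokens only travel downwards, all firings since then have been at positions at most $3k-3$, so $3k-2$ is still empty.
\end{proof}

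\subsection{Stage 2: Tokens as parities}

Take Boolean variables $x_1,\dots,x_N$, write $\oplus$ for addition modulo~2, and define
\begin{equation}\label{eq:t}
t_i(x)=\begin{cases}
x_i\oplus x_{i+1} & \text{if } 3\nmid i,\\
x_i\oplus x_{i+1}\oplus x_{i+3} & \text{if } 3\mid i \text{ and } i<N,\\
x_N\oplus 1 & \text{if } i=N.
\end{cases}
\end{equation}
In state $x$ we regard position $i$ as occupied when $t_i(x)=1$. The state $0^N$ then has a single token, on position $N$. The variable $x_i$ occurs in $t_j$ exactly when $j=i$ or $j\in K(i)$. Hence \emph{flipping $x_i$ toggles position $i$ and its children, and nothing else}.

\subsection{Stage 3: Weighting the soft constraints}

We make each position slightly heavier than its children together, with a larger surplus at lower positions. The fitness is minus the total weight of the occupied positions:
\begin{equation}\label{eq:F}
w_i=(N+1-i)+\sum_{j\in K(i)}w_j,
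\qquad\qquad
F(x)=-\sum_{i=1}^{N}w_i\,t_i(x).
\end{equation}

\begin{lem}\label{lem:steepest}
Steepest ascent on $F$ from $0^N$ meets no ties, makes exactly the firings of the game, and stops when the game ends.
\end{lem}

\begin{proof}
Consider a state whose tokens form a configuration of the game, as is the case for $0^N$. If position $i$ is empty, then flipping $x_i$ fills $i$ and at best empties all its children, so its gain is at most
\[
-w_i+\sum_{j\in K(i)}w_j<0.
\]
If position $i$ is occupied, then its children are empty by Lemma~\ref{lem:apart}. So flipping $x_i$ fires $i$, and its gain is
\[
w_i-\sum_{j\in K(i)}w_j=N+1-i>0.
\]
Thus, if no token remains, the state is a local optimum. Otherwise the unique best flip fires the lowest occupied position, which gives the next configuration of the game.
\end{proof}

For illustration, when $n=2$ the weights $w_6,\dots,w_1$ are $36,20,18,15,11,6$, and steepest ascent runs as follows.
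\[
\begin{array}{l|cccccccccc}
\text{step} & 0&1&2&3&4&5&6&7&8&9\\ \hline
\text{variable flipped} & &x_6&x_3&x_2&x_1&x_5&x_4&x_3&x_2&x_1\\
\text{occupied positions} & 6 & 5,3 & 5,2 & 5,1 & 5 & 4 & 3 & 2 & 1 & \text{none}\\
F & -36&-35&-31&-26&-20&-18&-15&-11&-6&0
\end{array}
\]

Only the width remains to be checked. The case $p=7$ below gives the main theorem of~\cite{CCKW}.

\begin{thm}\label{thm:main}
For all integers $n\ge2$ and $p\ge 2$ there is a fitness function, defined by soft constraints on at most $3n+p+1$ Boolean variables, whose constraint graph has pathwidth and treewidth $p$, and on which steepest ascent from the all-zero state meets no ties and takes exactly $3(2^n-1)$ steps to reach a local optimum.
For $p=2$ one can take the function $F$ in~\eqref{eq:F}, a sum of $3n$ parity constraints of arity at most three on $3n$ variables.
\end{thm}

\begin{proof}
Lemmas~\ref{lem:length} and~\ref{lem:steepest} give the claims about steepest ascent on $F$. By~\eqref{eq:t}, the bag $\{x_1,x_2,x_3\}$ followed by the bags
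\[
\{x_{3k},x_{3k+1},x_{3k+3}\},\quad \{x_{3k+1},x_{3k+2},x_{3k+3}\}\qquad (k=1,\dots,n-1)
\]
is a path decomposition of the constraint graph. The scope of $t_3$ is a triangle, so the pathwidth and treewidth both equal~2.

For $p>2$, take $p+1$ new variables and add their product to $F$ as one more constraint. This adds a separate clique to the graph and raises both widths to $p$. While the new variables are all zero, flipping one of them has gain zero, so the ascent is unchanged.
\end{proof}

The number of steps is exponential even though the weights are short. They are positive integers increasing with $i$, and $w_N$ is the total gain of the ascent, which is at most $3N(2^n-1)$. So each weight has $O(n)$ bits.

\section{Conclusion and Discussion}

Three variables and three parity constraints suffice to double the length of a steepest ascent, at the smallest width where exponential length is possible. Compared with~\cite{KVA25}, our example uses half as many variables per doubling and needs no table of gains. It does use constraints of arity three and variables of degree up to five, so it does not recover the sharper bounds on arity and degree proved there.

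The long climb is caused by greed alone. From $0^N$, flipping $x_N$, $x_{N-1}$ and $x_{N-2}$ in that order reaches the global optimum in three improving steps, the last of which removes two tokens at once. Steepest ascent misses this shortcut because it never lets two tokens meet (Lemma~\ref{lem:apart}).

At the cost of a larger width, tokens can also be used to rule out all shortcuts. Appendix~\ref{app:all}, which is not needed for Theorem~\ref{thm:main}, gives a short proof of this at pathwidth five. Kaznatcheev and Volgering~\cite{KV} achieve it at pathwidth three, and conjecture that it is impossible for Boolean instances of treewidth two. Our examples do not settle that conjecture.

\appendix
\section{A variant in which every ascent is long}
\label{app:all}

Here we use a train of wheels, each of which turns twice as fast as the one above it. Levels that cycle in this ratio occur in~\cite{HHHa}, over a domain of size five and with tabulated constraints. Counting steps by showing that each gains exactly one is an argument used in~\cite{KvM}.

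Let $n\ge2$. Divide $3n$ Boolean variables into blocks $X_1,\dots,X_n$ of three bits, and read the words
\[
000,\quad 100,\quad 110,\quad 111,\quad 011,\quad 001
\]
as the residues $0,\dots,5$ modulo~6. Two of these words differ by one flip exactly when their residues differ by $\pm1$. Let $X_{n+1}$ be the constant residue~$1$. When $X_k$ and $X_{k+1}$ both encode residues, put $d_k=(2X_{k+1}-X_k)\bmod 6$, which we think of as the number of tokens on position $k$. Define $G=\sum_{k=1}^n g_k$, where
\[
g_k(X_k,X_{k+1})=\begin{cases}
-(2^k-1)\,d_k & \text{if $d_k$ is defined and } d_k\in\{0,1,2\},\\
-2^{n+1} & \text{otherwise.}
\end{cases}
\]

\begin{prop}
The constraint graph of $G$ has pathwidth and treewidth~5. Every sequence of improving flips from $0^{3n}$ to a local optimum of $G$ has length exactly $2^{n+1}-2$.
\end{prop}

\begin{proof}
The scopes of $g_1,\dots,g_{n-1}$ are cliques of size six and form a path decomposition, which gives the widths.

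Call a state \emph{admissible} if the first case in the definition of $g_k$ applies for every $k$. The initial state is admissible, with $d_n=2$ and all other $d_k=0$, so its fitness is $2-2^{n+1}$. An inadmissible state has fitness at most $-2^{n+1}$, and so is never visited.

A flip between admissible states adds some $s=\pm1$ to some $X_k$. Modulo~6, it changes $d_k$ by $-s$ and, if $k>1$, changes $d_{k-1}$ by $2s$. These are also the changes as integers, since the old and new values lie in $\{0,1,2\}$. The gain is therefore $s(2^k-1)-2s(2^{k-1}-1)=s$. So every step of the sequence gains exactly~1.

In an admissible state with $G<0$, take the least $k$ with $d_k>0$. Adding $1$ to $X_k$ lowers $d_k$ by one and, if $k>1$, raises $d_{k-1}$ from $0$ to $2$. The new state is admissible, so this flip gains~1. As $G\le0$ everywhere, the sequence ends exactly when $G=0$, after $2^{n+1}-2$ steps.
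\end{proof}

\end{document}
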